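# Almost Global Exponential Tracking and Estimation of All Ten Inertial Parameters of a Quadrotor Without an Excitation Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies trajectory tracking for a quadrotor whose mass, three-dimensional center of mass (CoM) offset and full inertia matrix are constant and unknown. We use the ideal rigid-body model, with exact pose and velocity measurements and no actuator limits. The reference has bounded derivatives and stays away from free fall. Thapa and Bai recently obtained local exponential convergence for six of the ten parameters, assuming that the recorded flight data have full rank. We design an integral concurrent learning (ICL) controller that needs no such assumption, no parameter bounds and no acceleration measurement. From every initial condition, the estimated CoM and the attitude converge to the reference at a prescribed exponential rate. From almost every initial state and estimate, all ten parameter errors and the tracking error of the true CoM converge at that rate, even for a hover reference and without probing. We also give a condition on the reference attitude that is necessary and sufficient for the zero-error equilibrium to be exponentially stabilizable. Under this condition, all errors converge from every initial condition if the reference attitude is periodic, or if an arbitrarily small vanishing probing moment is added.

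## I. Introduction

Quadrotors often fly with payloads that have not been weighed or centered. A rigidly attached payload changes ten numbers: the mass, the three coordinates of the CoM and the six entries of the inertia matrix. The vehicle measures the position of its geometric center, so it must learn the offset before it can steer its CoM along a given path.

Several designs address parts of this problem. Palunko and Fierro [3] adapt to an unknown offset. Antonelli et al. [4] do so under a time-scale separation between attitude and position. Wüest et al. [5] estimate the inertial parameters with Kalman filters. Recently, Harandi [6] has proved local asymptotic regulation for an unknown mass and diagonal inertia, without convergence of the inertia estimates. Martins et al. [7] obtain global tracking with a nonadaptive saturated hybrid controller.

ICL [8] replaces persistent excitation by a rank condition on recorded data. Ali et al. [9] use it to identify the allocation map of a fully actuated multirotor, with a local guarantee. The closest work is that of Thapa and Bai [1], who combine ICL with the geometric controller of [2]. Their Theorem 1 gives local exponential stability for the mass, a planar offset and a diagonal inertia. It assumes that the closed-loop data reach full rank, and its gain conditions involve the unknown parameters. The vertical offset is left open.

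The contribution of this letter is a different ICL controller that removes these restrictions. In the setting stated in the abstract, we prove three results.

1. The estimated CoM and the attitude converge globally, at any prescribed rate, with gains that do not depend on the vehicle (Theorem 1).
2. For every reference, the rank condition for all ten parameters holds automatically outside a closed null set of initial states and estimates (Theorem 1).
3. The zero-error equilibrium can be made exponentially stable exactly when the reference attitude solves no torque-free Euler equation with a nonzero symmetric inertia. With optional probing, the controller identifies the vehicle whenever any controller that preserves this equilibrium does (Theorem 2).

Several ingredients are borrowed. A saturated position law with a filter, analyzed in coordinates that absorb the filter, appears in [7]. Switching the sign of the quaternion follows [10], and log-determinant regularization of inertial parameters follows [11]. That unexcited parameter errors do not affect the motion is used in [12], [13] for other classes of systems. Error-dependent probing appears in [14], inertia identification from periodic attitude commands in [15], and genericity through analyticity in [16].

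Section II states the problem and Section III gives the controller. Section IV contains the theorems and their proofs. Examples and conclusions follow in Sections V and VI.

## II. Problem Formulation

### A. Kinematics

We use the model of [1]. The inertial axis $e_3$ points down, and $a^\times b=a\times b$. The measured signals are the position $x_o$ and velocity $v_o$ of the geometric center, the attitude $R\in SO(3)$ and the body angular velocity $\Omega$. With $r\in\mathbb R^3$ the CoM offset in the body frame, and $x_m,v_m$ the position and velocity of the CoM,

$$\dot x_o=v_o,\quad \dot R=R\Omega^\times,\quad x_m=x_o+Rr,\quad v_m=v_o+R(\Omega\times r).\tag{1}$$

### B. Dynamics

Let $m$ be the mass, $\mu=1/m$, and $J$ the inertia matrix about the CoM. The thrust $f$ and the moment $M$ about the geometric center act through

$$\dot v_m=ge_3-\mu fRe_3,\tag{2}$$

$$J\dot\Omega+\Omega\times J\Omega=M+f\,r\times e_3.\tag{3}$$

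### C. Parameters and Estimation Errors

The unknown vector $\theta=(\mu,r,J)$ is any point of the open convex set

$$\Theta=\{\mu>0,\ r\in\mathbb R^3,\ J=J^T>0\}\subset\mathbb R^{10},$$

where symmetric matrices carry the Frobenius inner product. We write $\hat\theta=(\hat\mu,\hat r,\hat J)$ for the estimate, $\hat\theta_0=\hat\theta(0)$, and $\tilde\theta=\theta-\hat\theta$.

### D. Tracking Errors

**Assumption 1.** The reference position $x_d$ is $C^4$ with bounded derivatives of orders one to four, and $F_r=ge_3-\ddot x_d$ satisfies $\|F_r\|\ge\delta>0$. The reference attitude $R_r$ is $C^2$ with $R_re_3=F_r/\|F_r\|$. Its body angular velocity $\Omega_r$ and $\dot\Omega_r$ are bounded.

For example, a heading $b_{1d}$ defines $R_r=[b_2\times b_3,\ b_2,\ b_3]$ with $b_3=F_r/\|F_r\|$ and $b_2=b_3\times b_{1d}/\|b_3\times b_{1d}\|$. As in [1], let

$$e_x=x_o+R\hat r-x_d,\qquad e_v=v_o+R(\Omega\times\hat r)-\dot x_d.\tag{4}$$

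The errors of the true CoM are then

$$x_m-x_d=e_x+R\tilde r,\qquad v_m-\dot x_d=e_v+R(\Omega\times\tilde r).\tag{5}$$

We collect the computable errors in $\zeta=(e_x,e_v,R-R_r,\Omega-\Omega_r)$ and set $z=(\zeta,\tilde\theta)$.

### E. Control Objective

The goal is convergence to $\mathcal E^*=\{z=0\}$ at a given rate $\lambda>0$. An *initial condition* is a value of $(x_o,v_o,R,\Omega,\hat\theta)$ at $t=0$ in

$$\mathcal X=\mathbb R^6\times SO(3)\times\mathbb R^3\times\Theta.$$

The filters and the recorded data always start from zero, and all stability statements refer to such starts.

## III. Control Design

Choose any $k>\lambda$, $\tau>0$, $\bar u\in(0,\delta)$ and $k_p\ge0$. We call $I_j=[j\tau,(j+1)\tau)$, $j=0,1,\dots$, the *windows*. Let

$$\sigma(y)=\frac{y}{\sqrt{1+\|y\|^2/\bar u^2}},\qquad H(y)=\bar u^2\Big(\sqrt{1+\|y\|^2/\bar u^2}-1\Big).$$

Then $\sigma=\nabla H$ is 1-Lipschitz, $\|\sigma\|<\bar u$, and $\|y-\sigma(y)\|\le\min\{\|y\|,\|y\|^3/(2\bar u^2)\}$.

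### A. Position Controller

With $u_1(0)=u_2(0)=0$, define

$$\dot u_1=k(u_2-u_1),\quad \dot u_2=k(u_3-u_2),\quad u_3=-\sigma(k^2e_x+4ke_v+3u_1+2u_2),\tag{6}$$

$$F=F_r-u_1,\qquad f=\|F\|/\hat\mu.\tag{7}$$

Since $\|u_i\|\le\bar u$, we have $\|F\|\ge\delta-\bar u$, and $n=R_r^TF/\|F\|$ satisfies $e_3^Tn>0$. The commanded attitude is

$$R_d=R_r\Big(I+(e_3\times n)^\times+\frac{((e_3\times n)^\times)^2}{1+e_3^Tn}\Big).\tag{8}$$

The second factor is the shortest rotation from $e_3$ to $n$, so $R_de_3=F/\|F\|$.

By (6), the body angular velocity $\Omega_d$ of $R_d$ and its derivative are explicit analytic functions of $u_1,u_2,u_3$ and the reference signals. No acceleration and no derivative of $\hat\theta$ is needed. They are bounded independently of the flight, and for a constant $C$,

$$\|R_d-R_r\|+\|\Omega_d-\Omega_r\|\le C(\|u_1\|+\|u_2\|),\qquad \|\dot\Omega_d-\dot\Omega_r\|\le C\sum_{i=1}^3\|u_i\|.\tag{9}$$

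### B. Attitude Controller

Let $E=R_d^TR$, $w=E^T\Omega_d$ and $e_\Omega=\Omega-w$. On each window, let $q=(q_0,q_v)$ be the continuous unit quaternion of $E$ with $q_0(j\tau)\ge0$. Either sign may be used if $q_0(j\tau)=0$, and the results hold for every such choice. The moment is

$$\begin{aligned}\alpha&=-2k^2q_v-2ke_\Omega+E^T\dot\Omega_d-\sigma(e_\Omega)\times w,\\ M&=\hat J\alpha+\Omega\times\hat J\Omega-f\,\hat r\times e_3+M_p.\end{aligned}\tag{10}$$

The probing term $M_p$ is optional and vanishes for $k_p=0$. Let $\ell_j$ run cyclically through $0,e_1,e_2,e_3$. On $I_j$,

$$M_p=\rho(t)\ell_j,\qquad \rho(t)=k_pe^{-\lambda t}\tanh\Big(\|\zeta(0)\|+\int_0^te^{-\lambda t'}\|\hat\theta(t')-\hat\theta_0\|\,dt'\Big).\tag{11}$$

### C. Inertial Parameter Estimation

Let $t^-=\max\{0,t-\tau\}$ and $[y]=y(t)-y(t^-)$. Integrating (2) and (3) over $[t^-,t]$ gives

$$\begin{aligned}[R\Omega^\times]\,r+\mu\int fRe_3&=g(t-t^-)e_3-[v_o],\\ J[\Omega]+\int(\Omega\times J\Omega-f\,r\times e_3)&=\int M.\end{aligned}\tag{12}$$

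This is an exact linear equation $G(t)\theta=P(t)$ with known continuous $G$ and $P$. Using $\mu$ in place of $m$ keeps it linear while the vehicle rotates, so no hover phase is needed. The history stack is

$$\mathscr G(t)=\int_0^t\frac{G^TG}{(1+t')^2}\,dt',\qquad \mathscr P(t)=\int_0^t\frac{G^TP}{(1+t')^2}\,dt'=\mathscr G(t)\theta.\tag{13}$$

A function whose increment over $[t^-,t]$ vanishes for all $t\le T$ is constant on $[0,T]$, by induction over the windows. Hence $(a,b,S)\in\ker\mathscr G(T)$ if and only if

$$\frac{d^2}{dt^2}(Rb)=-afRe_3,\qquad S\dot\Omega+\Omega\times S\Omega=f\,b\times e_3\tag{14}$$

on $[0,T]$, except at the times $j\tau$.

For $\vartheta=(\mu',r',J')\in\Theta$, let

$$\psi(\vartheta)=\tfrac12\|\vartheta\|^2-\ln\mu'-\ln\det J',\qquad D(\vartheta)=\psi(\vartheta)-\psi(\hat\theta_0)-\nabla\psi(\hat\theta_0)^T(\vartheta-\hat\theta_0).$$

The estimate is

$$\hat\theta(t)=\arg\min_{\vartheta\in\Theta}\Big\{e^{-\lambda t}D(\vartheta)+\tfrac12\vartheta^T\mathscr G\vartheta-\mathscr P^T\vartheta\Big\}.\tag{15}$$

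The cost is strongly convex and tends to infinity at the boundary of $\Theta$. Its unique minimizer satisfies

$$e^{-\lambda t}\big(\nabla\psi(\hat\theta)-\nabla\psi(\hat\theta_0)\big)=\mathscr P-\mathscr G\hat\theta=\mathscr G\tilde\theta.\tag{16}$$

By the implicit function theorem, it is analytic in $(t,\mathscr G,\mathscr P,\hat\theta_0)$. Differentiating (16) shows that (15) is an ICL law with a least-squares gain:

$$\dot{\hat\theta}=\big(e^{-\lambda t}\nabla^2\psi(\hat\theta)+\mathscr G\big)^{-1}\Big(\lambda(\mathscr P-\mathscr G\hat\theta)+\frac{G^T(P-G\hat\theta)}{(1+t)^2}\Big).\tag{17}$$

## IV. Stability Analysis

We say that $\theta'=(\mu',r',J')\in\Theta$ *fits* a solution if its measured signals and inputs satisfy (1)–(3) with $\theta'$ in place of $\theta$. This holds exactly when $\theta-\theta'$ satisfies (14) on every window. For such a $\theta'$, let

$$\xi=x_o+Rr'-x_d,\quad p=\dot\xi+(u_1+u_2)/k,\quad s=k^2\xi+4k\dot\xi+3u_1+2u_2.$$

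Appendix A shows that on each window

$$\begin{aligned}\dot q_0&=-\tfrac12q_v^Te_\Omega,\qquad \dot q_v=\tfrac12(q_0e_\Omega+q_v\times e_\Omega),\\ \dot e_\Omega&=-2k^2q_v-2ke_\Omega+(e_\Omega-\sigma(e_\Omega))\times w+d_R,\end{aligned}\tag{18}$$

$$\dot p=-\sigma(s)+d_u+d_x,\qquad \dot s=k^2p-2k\sigma(s)+2kd_u+4kd_x,\tag{19}$$

where

$$\begin{aligned}J'd_R&=(\hat J-J')\alpha+\Omega\times(\hat J-J')\Omega-f(\hat r-r')\times e_3+M_p,\\ d_x&=\|F\|\big(R_d-(\mu'/\hat\mu)R\big)e_3,\qquad \|d_u\|\le(k^2+4k\|\Omega\|)\|\hat r-r'\|.\end{aligned}\tag{20}$$

The rank of the history stack turns out to depend only on the attitude.

**Definition 1.** An attitude motion $(R,\Omega)$ on $[0,\infty)$ is *exciting* if there is no symmetric $S\ne0$ for which $RS\Omega$ is constant. It is *strongly exciting* if there is no symmetric $S\neq0$ for which $RS\Omega$ converges as $t\to\infty$.

Constancy of $RS\Omega$ is the torque-free Euler equation $S\dot\Omega+\Omega\times S\Omega=0$, with $S$ possibly singular or indefinite. The two notions coincide for periodic motions.

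**Theorem 1.** Let Assumption 1 hold, and let $\theta\in\Theta$, $k>\lambda>0$, $\tau>0$, $\bar u\in(0,\delta)$ and $k_p\ge0$. The controller of Section III has the following properties.

**(i)** From every initial condition, the solution exists on $[0,\infty)$. The signals $z,\Omega,M,u_i,\mathscr G,\mathscr P$ are bounded, and $f$ lies between two positive constants. The equilibrium $\mathcal E^*$ is Lyapunov stable.

**(ii)** For every solution there are $\theta_\infty=(\mu,r_\infty,J_\infty)\in\Theta$ and a constant $C$, both depending on the solution, such that

$$\|\zeta(t)\|+\|\hat\theta(t)-\theta_\infty\|\le C\|z(0)\|e^{-\lambda t},\qquad t\ge0.\tag{21}$$

In particular, the mass is always identified, and $v_m-\dot x_d\to0$. The stack reaches full rank if and only if the flown attitude is exciting, and in that case $\theta_\infty=\theta$.

**(iii)** For all initial conditions outside a closed subset of $\mathcal X$ of measure zero, $\theta_\infty=\theta$. For these, $z$ and $x_m-x_d$ are $O(e^{-\lambda t})$.

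The proof uses two lemmas, proved in Appendices B and C. The first treats both control loops.

**Lemma 1.** Let $A=\begin{bmatrix}0&a_1I\\a_2I&-2kI\end{bmatrix}$ with $a_1a_2=-k^2$, and let $0\le\kappa<k$. Let $y=(y_1,y_2)$ satisfy $\dot y=Ay+h+d$ on each window, with $\|h\|\le C_0\|y_2\|$ and $\|d\|\le d_0e^{-\kappa t}$. Suppose that whenever $\|y\|\le\frac12$ on an interval $[j\tau,t_1)$, we have $\|h\|\le C_0\|y\|^2$ there and $y$ is continuous on $[j\tau,t_1]$. Then there are $\varepsilon,C>0$, depending only on $A,\kappa,\tau,C_0$, such that

$$\|y(t)\|\le C(\|y(0)\|+d_0)e^{-\kappa t}$$

in each of the following cases:

- (a) $\|y(0)\|+d_0\le\varepsilon$;
- (b) $\kappa>0$, $d_0\le C_0$ and $\int_0^\infty\|y_2\|^2\le C_0$.

**Lemma 2.** In the setting of Theorem 1 with $k_p=0$, we have $\mathscr G(\tau)>0$ for all initial conditions outside a closed set of measure zero.

*Proof of Theorem 1.* Fix a compact set $\mathcal B\subset\mathcal X$ containing the initial condition. The positive constants $c,C$ depend only on $\theta$, the reference, the gains and $\mathcal B$. From (23) on, they may also depend on the numbers $T^*,\underline c$ introduced there.

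*Boundedness:* Up to a term independent of $\vartheta$, the cost in (15) is

$$e^{-\lambda t}D(\vartheta)+\tfrac12(\vartheta-\theta)^T\mathscr G(\vartheta-\theta).$$

Comparing its values at $\hat\theta$ and $\theta$ gives $D(\hat\theta)\le D(\theta)$. Also $D(\vartheta)\ge\psi(\vartheta)-C(1+\|\vartheta\|)$. Hence $\theta$, $\hat\theta_0$ and $\hat\theta(t)$ lie in a compact convex set $\mathcal K\subset\Theta$ determined by $\theta$ and $\mathcal B$. On $\mathcal K$ we have $I\le\nabla^2\psi\le LI$ for some $L$, so

$$\tfrac12\|\hat\theta-\hat\theta_0\|^2\le D(\hat\theta)\le D(\theta)\le\tfrac L2\|\tilde\theta(0)\|^2.$$

With (7) and (11), this gives

$$\|\hat\theta-\hat\theta_0\|\le C\|z(0)\|,\qquad \|M_p\|\le C\|z(0)\|e^{-\lambda t},\qquad c\le f\le C.\tag{22}$$

By (10), $\|\alpha+2k\Omega\|\le C$. The gyroscopic terms do no work and $\hat J\ge cI$, so

$$\frac{d}{dt}\tfrac12\Omega^TJ\Omega=\Omega^T\big(\hat J\alpha+f\,\tilde r\times e_3+M_p\big)\le-c\|\Omega\|^2+C\|\Omega\|.$$

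Thus $\Omega$ is bounded by $C$, and so are $\alpha,M,\dot v_m,G,\mathscr G$ and $\mathscr P$.

On each window, the delayed terms in (12) are known continuous functions. The closed loop is therefore an ordinary differential equation that is continuous in $t$ and locally Lipschitz in the state. The bounds above exclude finite escape, so the solution exists for all time.

*Parameter estimation:* The subspaces $\ker\mathscr G(t)$ decrease with $t$, so they equal a fixed subspace $\mathcal N$ from some time $T^*$ on. Let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. The range of every $\mathscr G(t)$ lies in $\mathcal N^\perp$, and there is $\underline c>0$ with $\mathscr G(t)\ge\underline c\,\Pi$ for $t\ge T^*$. By (16) and (22),

$$\|\Pi\tilde\theta(t)\|\le\underline c^{-1}\|\mathscr G\tilde\theta\|\le C\|z(0)\|e^{-\lambda t},\qquad t\ge T^*.\tag{23}$$

Let $t_2\ge t_1\ge T^*$ and $\Delta=\hat\theta(t_2)-\hat\theta(t_1)$. By (16), the vector $v=\nabla\psi(\hat\theta(t_2))-\nabla\psi(\hat\theta(t_1))$ lies in $\mathcal N^\perp$. Hence

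$$\|\Delta\|^2\le v^T\Delta=v^T\Pi\Delta\le L\|\Delta\|\,\|\Pi\Delta\|.$$

By (23), $\hat\theta$ therefore converges to some $\theta_\infty\in\mathcal K$ with $\theta-\theta_\infty\in\mathcal N$. Using (22) for $t\le T^*$, we obtain

$$\|\hat\theta(t)-\theta_\infty\|\le C\|z(0)\|e^{-\lambda t},\qquad t\ge0.\tag{24}$$

By (14), $\theta_\infty$ fits the solution. We may thus use (18)–(20) with $\theta'=\theta_\infty$, whether or not $\theta_\infty=\theta$.

*Rotational dynamics:* By (20), (22) and (24), $\|d_R\|\le C\|z(0)\|e^{-\lambda t}$. Let

$$V_R=4k^2(1-q_0)+\tfrac12\|e_\Omega\|^2.$$

A sign change at a time $j\tau$ does not increase $V_R$. On each window, (18) gives

$$\dot V_R=-2k\|e_\Omega\|^2+e_\Omega^Td_R\le-k\|e_\Omega\|^2+\|d_R\|^2/(4k).$$

Hence $\int_0^\infty\|e_\Omega\|^2\le C$. We apply Lemma 1(b) with $\kappa=\lambda$, $y=(q_v,e_\Omega)$, $a_1=\frac12$, $a_2=-2k^2$ and

$$h=\Big(\tfrac12\big((q_0-1)e_\Omega+q_v\times e_\Omega\big),\ (e_\Omega-\sigma(e_\Omega))\times w\Big).$$

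Clearly $\|h\|\le C\|e_\Omega\|$. If $\|y\|\le\frac12$ on $[j\tau,t_1)$, then $q_0=\sqrt{1-\|q_v\|^2}\ge\sqrt3/2$ there. So no sign change occurs in $(j\tau,t_1]$, and $\|h\|\le C\|y\|^2$.

In the operator norm, $\|R-R_d\|=2\|q_v\|$. Together with (9) at $t=0$, this gives $\|y(0)\|\le C\|z(0)\|$. The lemma yields

$$\|R-R_d\|+\|\Omega-\Omega_d\|\le C\|z(0)\|e^{-\lambda t}.$$

Since $q_v\to0$, there are only finitely many sign changes.

*Translational dynamics:* By (20), (24) and the last bound, $\|d_x\|+\|d_u\|\le C\|z(0)\|e^{-\lambda t}$. For $V_x=H(s)+\frac{k^2}2\|p\|^2$, (19) gives

$$\dot V_x\le-2k\|\sigma(s)\|^2+Ce^{-\lambda t}(1+V_x).$$

By Gronwall's inequality, $V_x\le C$, and then $\int_0^\infty\|\sigma(s)\|^2\le C$. Since $H$ is proper, $\|s\|\le C$, and so $\int_0^\infty\|s\|^2\le C$.

We apply Lemma 1(b) with $y=(p,s)$, $a_1=-1$, $a_2=k^2$ and $h=(s-\sigma(s),\,2k(s-\sigma(s)))$. By (4) and (24), $\|y(0)\|\le C\|z(0)\|$. Hence

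$$\|p\|+\|s\|\le C\|z(0)\|e^{-\lambda t}.$$

*Combined system:* The same bound holds for $u_3=-\sigma(s)+d_u$. Since $k>\lambda$, it passes through (6) to $u_2$ and $u_1$. The definitions of $p$ and $s$ then give it for $\dot\xi$ and $\xi$. With (4), (9) and (24), this proves (21), and $z$ is bounded.

For stability, repeat the rotational and translational steps with $\theta'=\theta$ and $\kappa=0$. Use (22) in place of (24), and case (a) of Lemma 1 in place of case (b). No constant now depends on $T^*$ or $\underline c$. We obtain $\sup_t\|z(t)\|\le C\|z(0)\|$ for all sufficiently small $\|z(0)\|$. This proves (i).

*Rank of the history stack:* Let $(a,b,S)\in\mathcal N$. By (2) and (14), the vector

$$R(\Omega\times b)-(a/\mu)(v_m-gte_3)$$

is constant. Both $\Omega$ and $v_m$ are bounded, so $a=0$. Then $Rb$ is affine in $t$ and bounded. Hence $Rb$ is constant and $\Omega\times b\equiv0$. Applying this to $\theta-\theta_\infty$ shows that $\hat\mu\to\mu$ and $v_m-\dot x_d=\dot\xi\to0$.

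Suppose that this element of $\mathcal N$ is nonzero. If $b=0$, then $S\ne0$ and $RS\Omega$ is constant by (14). If $b\ne0$, the nonzero symmetric matrix $(b^\times)^2$ annihilates $\Omega$ at all times. In both cases the flown attitude is not exciting. Conversely, if $RS\Omega$ is constant, then $(0,0,S)\in\mathcal N$. This proves (ii).

*Almost every initial condition:* For $k_p=0$, (iii) follows from Lemma 2, (21) and (5).

Let $k_p>0$ and suppose that $\rho\not\equiv0$. Then $\rho(t)>0$ for all large $t$. After the last sign change of $q$, both $f$ and $M-M_p$ are continuous. By (3), $\dot\Omega$ jumps at each later time $j\tau$ by

$$\rho(j\tau)J^{-1}(\ell_j-\ell_{j-1}),$$

and these jumps span $\mathbb R^3$. If $RS\Omega$ is constant, then $S\dot\Omega=-\Omega\times S\Omega$ has no jumps, so $S=0$. Thus $\mathcal N=\{0\}$. By (11), we have shown that

$$k_p>0\ \text{ and }\ \mathcal N\ne\{0\}\quad\Longrightarrow\quad\zeta(0)=0\ \text{ and }\ \hat\theta\equiv\hat\theta_0.\tag{25}$$

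The set $\{\zeta(0)=0\}$ is closed and has measure zero. This proves (iii). ∎

**Remark 1.** If it is known, as in [1], that $r_3=0$ and $J$ is diagonal, one may restrict $\hat\theta_0$ and (15) to that subspace. The proofs of (21) and of $\hat\mu\to\mu$ are unchanged. The rank condition of [1] then gives $\theta_\infty=\theta$, however large the initial error is.

We now determine when the exceptional set can be removed. A *controller* is any causal deterministic rule that produces $(f,M,\hat\theta)$ from the measurements, the reference and $\hat\theta_0$, with unique closed-loop solutions. It is *consistent* if, for every vehicle $\theta\in\Theta$, $z(0)=0$ implies $z\equiv0$. Any controller that makes $\mathcal E^*$ stable for every vehicle is consistent.

**Theorem 2.** Under the hypotheses of Theorem 1, the following hold.

**(i)** If the reference attitude is exciting, the controller of Section III gives

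$$\|z(t)\|\le C\|z(0)\|e^{-\lambda t},\qquad t\ge0,\tag{26}$$

with one constant $C$ for all sufficiently small $\|z(0)\|$. If in addition $k_p>0$, or the reference attitude is strongly exciting, then (26) holds from every initial condition, with one constant on each compact subset of $\mathcal X$.

**(ii)** If the reference attitude is not exciting, no consistent controller makes $\mathcal E^*$ locally attractive, for any vehicle.

**(iii)** Let $k_p>0$, with the reference exciting or not. If some consistent controller achieves $\hat\theta\to\theta$ from a given initial condition, then the controller of Section III achieves $z=O(e^{-\lambda t})$ from it.

*Proof.* *Solutions of deficient rank:* Suppose that $\mathcal N\ne\{0\}$. Then $RS\Omega$ is constant for some symmetric $S\ne0$, and (21) shows that $R_rS\Omega_r$ converges. So the reference is not strongly exciting.

If also $k_p>0$, then (25) gives $\zeta(0)=0$ and $\theta_\infty=\hat\theta_0$. Since $\theta_\infty$ fits the solution, the same signals form a closed-loop solution of the vehicle $\hat\theta_0$ with zero initial error. Applying (21) to that vehicle gives

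$$\zeta\equiv0,\qquad\hat\theta\equiv\hat\theta_0.\tag{27}$$

Then $R=R_r$, so the reference is not exciting.

*Sufficiency:* In the two global cases of (i), every solution therefore has $\mathcal N=\{0\}$. The constant in (21) depends on the solution only through $\mathcal B$, $T^*$ and $\underline c$. It remains to choose $T^*$ and $\underline c$ uniformly on $\mathcal B$.

If this were impossible, there would be solutions, indexed by $i$ and starting in $\mathcal B$, with $\lambda_{\min}(\mathscr G_i(i))\le1/i$. Pass to a subsequence along which the initial conditions converge and, for each $j$, the quaternions at time $j\tau$ converge. The rule $q_0(j\tau)\ge0$ is preserved in the limit. By continuous dependence on successive windows, the subsequence converges to a solution starting in $\mathcal B$. Since each $\mathscr G_i$ is nondecreasing, the limiting stack is singular at all times. This is a contradiction.

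For the local claim, apply the same argument to a sequence with $z_i(0)\to0$. By (21), the limiting solution has $R=R_r$. It is therefore exciting and has $\mathcal N=\{0\}$, which is again a contradiction.

*Necessity:* Let $R_rS\Omega_r$ be constant with $S\ne0$ symmetric, and take $\theta'=\theta+(0,0,\varepsilon S)\in\Theta$ with $\varepsilon>0$ small. Start a consistent controller on the vehicle $\theta'$ with $\hat\theta_0=\theta'$ and $\zeta(0)=0$. It keeps $R=R_r$ and $\hat\theta\equiv\theta'$. By (14), the same measurements and inputs satisfy the equations of the vehicle $\theta$. They are thus its closed-loop solution. The initial error of this solution is arbitrarily small, and $\tilde\theta$ is a nonzero constant. This proves (ii).

*Optimality:* Suppose that $k_p>0$ and that our controller gives $\theta_\infty\ne\theta$. Then (27) holds, and $\hat\theta_0\ne\theta$ fits the solution. Run any consistent controller on the vehicle $\hat\theta_0$ from the same initial condition. It also gives (27), so it produces the same measurements and, by (2) and (3), the same inputs. These signals satisfy the equations of the vehicle $\theta$. That controller therefore keeps $\hat\theta\equiv\hat\theta_0$ on the vehicle $\theta$ as well. This proves (iii). ∎

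## V. Examples

Both examples are worked analytically.

*Hover:* A constant reference has $\Omega_r=0$ and is not exciting. By Theorem 1(iii), the transient alone still identifies all ten parameters, including $r_3$, from almost every initial condition. By Theorem 2(ii), no consistent controller succeeds from every initial condition.

*Figure eight:* The reference simulated in [1] tends, up to a time shift, to

$$x_d=\big(\sin\phi,\ \tfrac12\sin2\phi,\ -1\big),\qquad\phi=\pi t/4,$$

with heading angle $\frac12\sin\phi$. We show that this periodic reference is exciting.

Let $\gamma=\pi^2/(16g)$, so that $F_r=g(\gamma\sin\phi,\,2\gamma\sin2\phi,\,1)$. Write $R_r=[b_1,b_2,b_3]$, measure angular velocities per unit $\phi$, and let $\omega=R_r\Omega_r$. Then

$$\Omega_{r1}=-b_2^Tb_3',\qquad\Omega_{r2}=b_1^Tb_3',\qquad\Omega_{r3}\,b_1^Tb_{1d}=\Omega_{r1}\,b_3^Tb_{1d}+b_2^Tb_{1d}',$$

where the last identity is the derivative of $b_2^Tb_{1d}=0$. At $\phi=0$ and $\phi=\pi$ we have $R_r=I$. With $\varsigma=\sin\frac12$, these identities give

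$$\omega(0)=(-4\gamma,\gamma,\tfrac12),\qquad\omega(\pi)=(-4\gamma,-\gamma,-\tfrac12),\qquad\omega(\pm\tfrac\pi2)=\frac{4\gamma\,(1,0,\mp\gamma\varsigma^2)}{1+\gamma^2\varsigma^2}.$$

They also give $\Omega_{r2}<0<\Omega_{r3}$ at $\phi=\pi/2$.

Suppose that $R_rS\Omega_r=L_0$ is constant. By the Euler equation, $L_0^T\omega=\Omega_r^TS\Omega_r$ is constant too. The four values of $\omega$ above are affinely independent, so $L_0=0$ and $S\Omega_r\equiv0$. The vectors $\Omega_r(0)$ and $\Omega_r(\pi)$ span the plane $\Omega_2=2\gamma\Omega_3$, which does not contain $\Omega_r(\pi/2)$. Hence $S=0$.

By Theorem 2(i), on this reference all ten parameters and the true CoM converge at rate $\lambda$ from every initial condition, with $k_p=0$.

## VI. Conclusion

For the ideal quadrotor model, the finite excitation condition of ICL need not be assumed. It is unnecessary for exponential tracking with the estimated CoM, and the proposed closed loop satisfies it from almost every initial condition. A condition on the reference attitude alone decides whether the exceptional set can be removed.

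The rate $\lambda$ is independent of the level of excitation, but the constant in (21) can be large when the data are nearly singular. Measurement noise, disturbances, actuator limits and time-varying payloads are not covered, and they are natural next steps.

## Appendix A: Closed-Loop Error Dynamics

*Rotational dynamics.* We have $\dot E=Ee_\Omega^\times$, which gives the quaternion equations in (18) and

$$\dot w=E^T\dot\Omega_d-e_\Omega\times w.$$

Substituting (10) into (3), written for $\theta'$, gives $\dot\Omega=\alpha+d_R$. Subtracting $\dot w$ gives the last line of (18).

*Translational dynamics.* By (2), written for $\theta'$, and by (7) and (8),

$$\ddot\xi=F_r-\mu'fRe_3=u_1+\|F\|R_de_3-(\mu'/\hat\mu)\|F\|Re_3=u_1+d_x.$$

Let $d_u=u_3+\sigma(s)$. We have $e_x-\xi=R(\hat r-r')$ and $e_v-\dot\xi=R(\Omega\times(\hat r-r'))$. Since $\sigma$ is 1-Lipschitz, $d_u$ satisfies (20). Finally, (6) gives

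$$\dot p=u_3+d_x,\qquad\dot s=k^2\dot\xi+k(u_1+u_2)+2ku_3+4kd_x,$$

which is (19).

## Appendix B: Proof of Lemma 1

All eigenvalues of $A$ equal $-k$. Choose $\kappa<\kappa_1<\kappa_2<k$ and a Euclidean norm $|\cdot|$ in which $|e^{At}|\le e^{-\kappa_2t}$. Start at a time $t_0=j\tau$. While $y$ remains in a sufficiently small ball, it is continuous and

$$D^+|y|\le-\kappa_1|y|+Cd_0e^{-\kappa t}.$$

Integrating this inequality, we find $\varepsilon>0$ with the following property. If $\|y(t_0)\|+d_0e^{-\kappa t_0}\le\varepsilon$, then $y$ never leaves the ball and

$$\|y(t)\|\le C\big(\|y(t_0)\|+d_0e^{-\kappa t_0}\big)e^{-\kappa(t-t_0)},\qquad t\ge t_0.\tag{28}$$

Taking $t_0=0$ proves case (a).

In case (b), let $Y_j=\int_{I_j}(\|y_2\|+\|d\|)$. By the Cauchy–Schwarz inequality, $\sum_jY_j^2\le C$. Integrating the two equations on $I_j$ gives

$$y_1(t)=y_1(j\tau)+O(Y_j),\qquad y_2(t)=y_2(j\tau)+a_2(t-j\tau)y_1(j\tau)+O(Y_j).$$

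The affine function in the second formula thus has $L^1(I_j)$ norm $O(Y_j)$. Norms on the space of affine functions are equivalent and $a_2\ne0$, so $\|y\|\le CY_j$ on $I_j$.

Hence $\|y\|\le C$ at all times, and the hypothesis of (28) holds at some $t_0=j\tau\le C$. This gives $\|y(t)\|\le Ce^{-\kappa t}$. If case (a) does not apply, then $\|y(0)\|+d_0>\varepsilon$, and the claim follows with the constant $C/\varepsilon$. ∎

## Appendix C: Proof of Lemma 2

*Analyticity.* On the first window, allow either sign of $q(0)$. The initial data then form the connected analytic manifold $\mathbb R^6\times S^3\times\mathbb R^3\times\Theta$, a double cover of $\mathcal X$. The boundedness step of Theorem 1 does not use the sign of $q_0$, so all these solutions exist on $[0,\tau]$.

Take the integrals in (12) and (13) as states. The closed-loop vector field is then an analytic function of the state, $\hat\theta_0$, $t$ and the reference signals, and the reference signals are continuous in $t$. Solutions of such an equation depend analytically on initial data and parameters [17, Ch. 1]. Thus $\det\mathscr G(\tau)$ is analytic on the cover.

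A real analytic function on a connected manifold either vanishes identically or has a closed zero set of measure zero [18]. The covering map sends closed null sets to closed null sets. It suffices to find one initial condition with $\mathscr G(\tau)>0$.

*A fast initial spin.* For large $N$, take

$$\hat\theta_0=\theta,\qquad e_x(0)=e_v(0)=0,\qquad q(0)=(0,e_1),\qquad\Omega(0)=Ne_3.$$

Then $\hat\theta\equiv\theta$ by (15), and $\dot\Omega=-2k\Omega+\beta$, where

$$\beta=-2k^2q_v+2kw+E^T\dot\Omega_d-\sigma(e_\Omega)\times w$$

is bounded independently of $N$. Let $\phi=Nt\in[0,4\pi]$, denote $d/d\phi$ by a prime, and write

$$\Omega=Ne^{-2kt}e_3+N^{-1}\eta_N(\phi),\qquad\eta_N'=-2kN^{-1}\eta_N+\beta,\qquad\eta_N(0)=0.\tag{29}$$

The following limits as $N\to\infty$ are uniform in $\phi$. By (29), $e_\Omega/N\to e_3$, so $\sigma(e_\Omega)\to\bar ue_3$. By (18), $q\to(0,\chi)$ and $E\to2\chi\chi^T-I$, where

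$$\chi(\phi)=e_1\cos\tfrac\phi2-e_2\sin\tfrac\phi2.$$

The derivatives $\dot e_v,\dot u_1,\dot u_2$ are bounded independently of $N$, and $\dot e_x=e_v$. Hence $u_1,u_2,u_3\to0$. By (7) and (9), $f\to f(0)=m\|F_r(0)\|$, $\Omega_d\to\Omega_r(0)$ and $\dot\Omega_d\to\dot\Omega_r(0)$.

It follows that $\eta_N$ converges in $C^1$ to a function $\eta$ for which $\eta'+2k^2\chi$ is $2\pi$-periodic. The quaternion changes sign after one full turn, so

$$\eta'(\phi+2\pi)-\eta'(\phi)=4k^2\chi(\phi),\qquad0\le\phi\le2\pi.\tag{30}$$

*Full rank.* Suppose that $\mathscr G(\tau)$ is singular along a sequence $N\to\infty$. Choose unit kernel vectors and a subsequence such that $(a_N,b_N,S_N)\to(a,b,S)\ne0$. In the body frame, both equations in (14) have the form

$$B_N\dot\Omega+\Omega\times B_N\Omega=fc_N,\tag{31}$$

with $(B_N,c_N)=(b_N^\times,a_Ne_3)$ and $(B_N,c_N)=(S_N,b_N\times e_3)$, respectively. In either case let $B=\lim B_N$. Substituting (29) gives

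$$\begin{aligned}&N^2e^{-4kt}\,e_3\times B_Ne_3-2kNe^{-2kt}B_Ne_3\\&\qquad+B_N\eta_N'+e^{-2kt}\big(e_3\times B_N\eta_N+\eta_N\times B_Ne_3\big)=fc_N+O(N^{-2}).\end{aligned}$$

The two terms on the first line are orthogonal, and all other terms are bounded. Hence $N^2e_3\times B_Ne_3$ and $NB_Ne_3$ are bounded separately. Therefore $Be_3=0$, and along a further subsequence the first line tends to a constant. In the limit,

$$B\eta'+e_3\times B\eta=\text{constant}.$$

So $y=B\eta'$ solves $y'=-e_3\times y$ and is $2\pi$-periodic. By (30), $B\chi\equiv0$, that is, $Be_1=Be_2=0$. Thus $B=0$ in both cases, which gives $b=0$ and $S=0$.

Finally, in the first case the third component of (31) at $t=0$ reads $e_3^T(b_N\times\beta(0))=a_Nf(0)$. Hence $a=0$, a contradiction. So $\mathscr G(\tau)>0$ for all large $N$. ∎
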